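# A short proof of the correctness of LAO*

Claude

*Autonomous unpublished manuscript*

**Abstract**

LAO\* solves a Markov decision problem for a given start state by combining heuristic search with policy iteration or value iteration. We give a short, self-contained proof of its admissibility and convergence theorems. The setting is the original one: a finite stochastic shortest-path problem with positive costs and a proper policy, and an admissible heuristic that need not be consistent. Earlier proofs rely on convergence theorems of dynamic programming or assume a consistent heuristic. Ours rests on one elementary comparison lemma.

*Keywords:* Heuristic search; Dynamic programming; Stochastic shortest paths; Maximum principle

## 1. Introduction

Heuristic search is a standard way to plan under uncertainty when only part of a large state space matters. A basic algorithm of this kind is LAO\*, due to Hansen and Zilberstein [9]. It grows a partial solution from the start state and revises its cost estimates by dynamic programming. Theorems 1 and 2 of [9] state that admissible estimates stay admissible. They also state that the estimates on the best solution become exact if policy iteration is used, and accurate to within any $\varepsilon>0$ if value iteration is used.

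The published proofs are brief because they pass the main work to the convergence theorems for these two methods. For value iteration, the ordinary theorem does not directly apply. LAO\* backs up only the states of its current best solution, and that solution may keep changing forever. If the heuristic is inconsistent, the estimates can also fall as well as rise. The known way to handle both difficulties is a reduction to a further theorem, on asynchronous value iteration.

In this paper, we prove both theorems without any of these convergence results. As in [9], the problem is finite, has positive costs and has a proper policy, and the heuristic is admissible. We use one lemma, which compares two functions satisfying opposite Bellman inequalities. Applied to the estimates and the optimal costs, it gives admissibility. Applied to successive policies, it shows that policy iteration stops. Applied to the upper and lower limits of the estimates, it shows that they converge.

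Section 2 gives the model and the algorithm, fixes some details left implicit in [9], and reviews earlier proofs. Section 3 contains our proof. Section 4 treats variants of the algorithm.

## 2. Background

### 2.1. Markov decision processes

Let $S$ be a finite set of states, with start state $s$. Goal states are absorbing and cost nothing. Each nongoal state $i$ has a finite set of actions $A(i)$. Action $a$ costs $c_i(a)>0$ and leads to state $j$ with probability $p_{ij}(a)$. We call $j$ a *successor* if $p_{ij}(a)>0$. For a real function $f$ on $S$, a nongoal state $i$ and a policy $\pi$, put

$$
L_af(i)=c_i(a)+\sum_j p_{ij}(a)f(j),\qquad L_\pi f(i)=L_{\pi(i)}f(i),\qquad Lf(i)=\min_{a\in A(i)}L_af(i).
$$

These operators are monotone and commute with the addition of a constant, and $Lf\le L_\pi f$. A policy is *greedy* for $f$ if $L_\pi f=Lf$.

Let $\pi$ be a policy on a set $X$ of nongoal states. An *exit* is a state outside $X$ that is a successor, under $\pi$, of a state in $X$. The policy is *proper on $X$* if from every state of $X$ some path of successors leads to an exit. We assume that some policy is proper on the set of all nongoal states.

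We use one elementary fact about finite Markov chains. If $\pi$ is proper on $X$, the chain leaves $X$ in finite expected time, and the linear system $v=L_\pi v$ on $X$ has a unique solution for given values at the exits. When all exits are goals, with value zero, this solution is the expected cost $f^\pi$. The expected time $\phi^\pi$ to reach a goal is then zero at the goals and satisfies

$$
\phi^\pi(i)=1+\sum_j p_{ij}(\pi(i))\,\phi^\pi(j),\qquad i\in X. \tag{1}
$$

The optimal cost $f^*$ is zero at the goals, is at most $f^\pi$ for every $\pi$, and satisfies the Bellman equation $f^*=Lf^*$ at nongoal states. This is part of the model in [9], and we also derive it after Theorem 1. A real-valued heuristic $h$ is *admissible* if $h\le f^*$, and *consistent* if in addition $h\le Lh$.

### 2.2. Heuristic search with loops

LAO\* keeps an estimate $f$ and a *marked action* $\pi(i)$ at each expanded state $i$. The *best solution graph* consists of the states reached from $s$ along marked actions. It is *complete* if all its nongoal states are expanded. We write a complete graph as $(X,\pi)$, where $X$ is its set of nongoal states and $\pi$ is restricted to $X$. All its exits are goals.

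Table 1 restates the algorithm of [9]. We regard $f$ as initialized on all of $S$, which changes nothing because a value is not read before its state is generated.

**Table 1.** LAO\*

> 1. Set $f=0$ at the goals and $f=h$ elsewhere. No state is expanded.
> 2. While the best solution graph is not complete:
>    - (a) Expand one of its unexpanded nongoal states, $n$.
>    - (b) Let $Z$ consist of $n$ and all states from which marked actions can lead to $n$. Revise $f$ and $\pi$ on $Z$ by policy iteration or value iteration, holding everything outside $Z$ fixed.
> 3. With policy iteration, go to step 4. With value iteration, alternately sweep the best solution graph and test the best solution graph that results. If it is not complete, go to step 2. If its error bound is below $\varepsilon$, go to step 4.
> 4. Return the best solution graph.

*Policy iteration* solves $v=L_\pi v$ on $Z$, with $v=f$ outside $Z$. It then replaces $\pi$ by a policy greedy for $v$, keeping the current action in a tie. When the policy no longer changes, it sets $f=v$, so that

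$$
f=L_\pi f=Lf\quad\text{on }Z. \tag{2}
$$

It starts from any policy proper on $Z$. One exists, by restricting a policy that is proper on all nongoal states. By Lemma 1 below, no other kind of policy can be evaluated.

*Value iteration* performs *backups*. A backup of $i$ sets $f(i):=Lf(i)$ and marks a minimizing action. Step 2(b) may perform any finite sequence of backups in $Z$ that includes one of $n$. A *sweep* backs up once each nongoal state that was in the graph when the sweep began, simultaneously or in any order.

The *error bound* of a complete graph $(X,\pi)$ at state $i$ is

$$
r\,\phi^\pi(i),\qquad\text{where } r=\max_{j\in X}|L_\pi f(j)-f(j)|. \tag{3}
$$

It is infinite if $\pi$ is not proper on $X$. When the marks are greedy, $r$ is the Bellman residual on $X$. The test may be applied at $s$ alone, as in [9], or at every state of $X$.

**Earlier proofs.** Hansen and Zilberstein [9] invoke the convergence of policy iteration and value iteration [4,6]. They apply the latter to a complete solution graph as though that graph stayed fixed.

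Barto et al. [3] handle a changing set of states in their analysis of real-time dynamic programming. They form a smaller problem from the states backed up infinitely often and apply the convergence theorem for asynchronous value iteration [5]. Schmalz and Trevizan [11, Theorem 1] use the same reduction for a descendant of LAO\*.

Bonet and Geffner [7] give a direct counting argument for a general search schema: each update raises a bounded estimate by at least a fixed amount. This argument needs a consistent heuristic.

Our tools are classical. Lemma 1 is a discrete maximum principle, and its first part and Corollary 1 have counterparts in [6] and [8, Theorem 2]. The argument that policy iteration never repeats a policy goes back to Howard [10]. The bound (3) is due to Bertsekas [4]; see [8, Theorem 1]. We take the set of states backed up infinitely often from [3]. We take the idea of comparing upper and lower limits from the theory of viscosity solutions [1,2]. Our contribution is to combine these into a proof for LAO\* that needs neither consistency nor an outside convergence theorem.

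## 3. Correctness of LAO\*

**Comparison.** We begin with the lemma on which everything else depends.

**Lemma 1.** *Let $\pi$ be a policy on a set $X$ of nongoal states, and let $u,v$ be real functions on $X$ and its exits. If $v\ge L_\pi v$ on $X$, then:*

1. *$\pi$ is proper on $X$;*
2. *if $u\le L_\pi u$ on $X$ and $u\le v$ at the exits, then $u\le v$ on $X$.*

**Proof.** (1) Costs are positive, so $v(i)>\sum_j p_{ij}(\pi(i))v(j)$ for each $i\in X$. Hence $i$ has a successor with a smaller value of $v$. A path of such successors cannot repeat a state, so it reaches an exit.

(2) The difference $w=u-v$ satisfies $w(i)\le\sum_j p_{ij}(\pi(i))w(j)$ on $X$. If the maximum of $w$ over $X$ and its exits is attained at $i\in X$, it is therefore attained at every successor of $i$. By (1), it is attained at an exit, where $w\le0$. □

Taking $u=f^\pi$ gives the following.

**Corollary 1.** *Let $(X,\pi)$ be a complete solution graph. If $v=0$ at the goals and $v\ge L_\pi v$ on $X$, then $\pi$ is proper on $X$ and $f^*\le f^\pi\le v$ on $X$.*

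**Policy iteration.** We first treat exact revision of the estimates.

**Theorem 1.** *In the model of Section 2.1, let LAO\* use an admissible heuristic and policy iteration. Then:*

1. *$f\le f^*$ on $S$ after each step;*
2. *at termination, $f=f^\pi=f^*$ on the best solution graph;*
3. *the algorithm terminates.*

**Proof.** (1) The inequality holds initially, and only step 2(b) changes $f$. Let $\sigma$ be greedy for $f^*$. After that step, Eq. (2) gives $f\le L_\sigma f$ on $Z$, while $f^*=L_\sigma f^*$ on $Z$. Outside $Z$ we still have $f\le f^*$. Lemma 1 gives $f\le f^*$ on $Z$.

(2) After each revision, $f=L_\pi f$ at every expanded state. On $Z$ this is Eq. (2). An expanded state outside $Z$ has no marked successor in $Z$, by the definition of $Z$, so its equation is undisturbed. At termination the graph is complete, and Corollary 1 and part (1) give $f^*\le f^\pi\le f\le f^*$ on it.

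(3) Each state is expanded at most once, so it suffices to show that each call to policy iteration stops. Let $\pi$ be proper on $Z$, with evaluation $v$, and let $\pi'$ be the next policy. Then $L_{\pi'}v=Lv\le v$ on $Z$. By Lemma 1, $\pi'$ is proper on $Z$ and its evaluation satisfies $v'\le v$. Wherever the action changes, the tie rule gives

$$
v'(i)=L_{\pi'}v'(i)\le L_{\pi'}v(i)<v(i).
$$

So no policy is repeated, and there are finitely many policies. □

The argument in (3) does not use $f^*$, and it also yields the Bellman equation. Applied to all nongoal states, it produces a policy whose cost $u$ satisfies $u=Lu$. For any policy $\pi$ with $f^\pi(i)<\infty$, Lemma 1 on the nongoal states reachable from $i$ under $\pi$ gives $u(i)\le f^\pi(i)$. Thus $u=f^*$.

**Value iteration.** The next lemma places no condition on which states are backed up or in what order.

**Lemma 2.** *Under any infinite sequence of backups, $f$ converges to a finite limit $g$. If state $i$ is backed up infinitely often and action $a$ is marked there at infinitely many times, then $g(i)=L_ag(i)$.*

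**Proof.** Let $f_t$ and $\pi_t$ be the estimates and marks at time $t$. For any constant $M$, a backup preserves $f^*-M\le f\le f^*+M$. So the statewise limits

$$
u=\limsup_t f_t,\qquad v=\liminf_t f_t
$$

are finite. Let $U$ be the set of states backed up infinitely often. Outside $U$ we have $u=v$. For $i\in U$ and large $t$,

$$
f_t(i)=Lf_\tau(i)=L_{\pi_t}f_\tau(i), \tag{4}
$$

where $f_\tau$ is the function read by the latest backup of $i$, and $\tau\to\infty$ with $t$.

For any $\delta>0$, eventually $v-\delta\le f_\tau\le u+\delta$, and so $Lv(i)-\delta\le f_t(i)\le Lu(i)+\delta$. Hence $v\ge Lv$ and $u\le Lu$ on $U$. If $\sigma$ is greedy for $v$, then $v\ge L_\sigma v$ and $u\le L_\sigma u$ on $U$. Lemma 1 gives $u\le v$, so $f_t$ converges.

For the last claim, pass to the limit in Eq. (4) along the times at which $\pi_t(i)=a$. □

**Theorem 2.** *In the model of Section 2.1, let LAO\* use an admissible heuristic and value iteration, and let $\varepsilon>0$. Then:*

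1. *$f\le f^*$ on $S$ at all times;*
2. *if the run is continued indefinitely, then after finitely many iterations every graph tested is complete, and $f^*-\varepsilon<f\le f^*=f^\pi$ at all its states;*
3. *with the stopping test, the algorithm terminates, and $f\le f^*\le f^\pi<f+\varepsilon$ at every state where the final test is applied.*

**Proof.** (1) The inequality holds initially, and $f\le f^*$ implies $Lf\le Lf^*=f^*$.

(2) Every return to step 2 expands a new state. So the run eventually stays in step 3 and tests only complete graphs. There are finitely many graphs, so from some time on it tests only graphs that are tested infinitely often.

Let $(X,\pi)$ be one of these. It is swept infinitely often, so Lemma 2 gives $g=L_\pi g$ on $X$, where $g=\lim f_t$. By Corollary 1 and part (1), $\pi$ is proper on $X$ and

$$
f^*\le f^\pi\le g\le f^*\quad\text{on }X.
$$

Thus $f^\pi=f^*$ and $f_t\to f^*$ on each of these finitely many graphs.

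(3) If the run never stopped, take $(X,\pi)$ as in (2). Its passage times $\phi^\pi$ are fixed and finite, and its residual $r$ tends to zero because $g=L_\pi g$. It would therefore pass the test, a contradiction.

At termination, put $v=f+r\phi^\pi$. By Eqs. (1) and (3), $L_\pi v=L_\pi f+r(\phi^\pi-1)\le v$ on $X$. Corollary 1 and part (1) give $f\le f^*\le f^\pi\le f+r\phi^\pi$. □

This completes the proof. Theorem 1 and parts (1) and (2) of Theorem 2 contain the two theorems of [9]. The rest of the paper is commentary.

**Example.** The best solution graph need not settle, even with a consistent heuristic. Let $s$ have two actions of cost 1, leading to $x$ and to $y$. Each of $x$ and $y$ has one action of cost 1, which reaches the goal with probability $1/2$ and otherwise stays put. Then $f^*(x)=f^*(y)=2$, and a backup of either state halves its error.

Take $h(s)=h(x)=0$ and $h(y)=1/2$. Let each revision and sweep back up its states once, with $s$ last. The errors at $(x,y)$ run through

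$$
(2,\tfrac32),\quad(1,\tfrac32),\quad(1,\tfrac34),\quad(\tfrac12,\tfrac34),\quad\dots
$$

The mark at $s$ points to the larger error, so it changes at every sweep. This is why the proof considers all recurring graphs.

**Convergence test.** A test at $s$ alone certifies only $s$. Suppose $s$ moves with probability $1/100$ to a state $x$, and $x$ stays put with probability $99/100$. Let all other transitions lead to the goal, and let all costs be 1. Then $\phi^\pi(s)=2$, and after a sweep ending at $s$ the residual is $(f^*(x)-f(x))/100$. The test passes once the error at $x$ is below $50\varepsilon$. So the all-states claim of [9] is a convergence statement, as in Theorem 2(2). It holds at termination if the test is applied at every state.

In [9], the residual is computed as the largest change $r'$ made by a sweep. Lemma 2 gives $r'\to0$, so termination is unaffected. If the sweep covered the graph being tested, then Eq. (4) gives $r\le r'$, so the bound remains valid. Definition (3) also covers the case in which new states have just entered the graph.

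Step 2(b) may likewise be stopped by a positive threshold on the residual or error bound on $Z$. If sweeps of $Z$ went on forever, Lemma 2 would drive the residual to zero, and Lemma 1 would make every recurring policy proper on $Z$. So the threshold is reached.

## 4. Extensions

### 4.1. Other update schedules

The proof of Theorem 2 never uses the definition of $Z$. It needs only that each pass through step 2 expands and marks at least one new state and performs finitely many backups. It therefore covers the depth-first version of LAO\* [9, Table 7]. It also covers the variant, suggested in [9], that restricts $Z$ to the best solution graph.

Theorem 1(2) does use the definition of $Z$, and it fails under that restriction. Take $h=0$ and four deterministic actions: $s\to x$ of cost 1, $s\to n$ of cost 2, $x\to n$ of cost 2, and $n\to\text{goal}$ of cost 10. The algorithm expands $s$, $x$ and $n$, in that order. When $n$ is expanded, $x$ is outside the best graph and keeps its estimate of 2. The mark at $s$ returns to $x$, and the algorithm stops with a solution of cost 13. The optimal cost is 12.

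### 4.2. Pathmax

Suppose value iteration uses the backup $f(i):=\max\{f(i),Lf(i)\}$ and marks a minimizing action. Then $f$ is nondecreasing and bounded by $f^*$, so it has a limit $g$. Equation (4) becomes $f_t(i)\ge L_{\pi_t}f_\tau(i)$, which gives $g\ge L_\pi g$ on each recurring graph. Corollary 1 needs only this inequality and yields $g=f^\pi=f^*$ there. So Theorem 2 holds for this variant too.

## 5. Conclusion

For finite problems with positive costs and a proper policy, the correctness of LAO\* with any admissible heuristic follows from one comparison lemma. Policy iteration maintains the equation $f=L_\pi f$ on the best solution graph after each revision. Value iteration attains it in the limit on every graph that recurs. In both cases the equation puts the estimate at or above the cost of a policy, admissibility puts it at or below the optimal cost, and so the three are equal.
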